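\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\title{Maximum VC classes without general position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\DeclareMathOperator{\dcl}{dcl}
\DeclareMathOperator{\tp}{tp}

\begin{document}
\maketitle
\begin{abstract}
Johnson showed that a Dudley class built from linearly independent analytic functions of $k$ variables is maximum on points in general position. Such a class has VC dimension $n$ and is described by $n$ real parameters. No linear family of continuous functions can dispense with general position when $k,n\geq 2$, but nonlinear families can.

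In this paper we determine the cost of doing so. We show that a set system on $\R^k$ which is definable in an o-minimal expansion of the real field, and is maximum of VC dimension $n$ on every set of $2n$ points, needs at least $nk$ real parameters. The family need not be linear or continuous. Neither $nk$ nor $2n$ can be improved. In particular, every definable Dudley class of dimension $n$ extends to a class with $nk$ parameters which is maximum on all finite sets, and which is unchanged wherever it was already maximum.
\end{abstract}

\section{Introduction}

A set system of VC dimension $n$ has at most $\binom{N}{\leq n}$ traces on $N$ points, and it is called maximum when this bound is attained. Many geometric examples come from a criterion of Floyd \cite{Fl89}. Johnson \cite{J14} verified the criterion for the sets of positivity of $f_0-a_1f_1-\cdots-a_nf_n$, where the $f_i$ are linearly independent analytic functions on $[0,1]^k$. These classes are maximum on almost every finite sample, a fact since used to prove lower bounds in property testing \cite{BFH}.

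We ask whether ``almost every'' can be improved to ``every''. For linear families of continuous functions with $k,n\geq2$ it cannot, by a classical argument of Mairhuber \cite{Ma56}. Outside that setting it can, since the sets with at most $n$ elements are maximum on every sample. However, these sets are described by $nk$ real numbers, whereas a Dudley class needs only $n$.

We show that the factor $k$ is unavoidable for families definable in an o-minimal expansion of the real field. These include semialgebraic families, families defined by analytic functions on compact boxes, and neural networks of fixed architecture with sigmoid or piecewise linear activations. If such a family lives on a $k$-dimensional set and has fewer than $nk$ parameters, then it fails to be maximum of VC dimension $n$ on some set of $2n$ points (Theorem \ref{T:lower}). Conversely, every definable Dudley class can be repaired on an infinite definable set $X_0$ using $n\dim X_0$ parameters (Theorem \ref{T:upper}). Some tameness assumption is needed, as a space-filling curve will show.

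To our knowledge the best previous lower bound on the number $p$ of parameters was $p\geq n$. It follows from the fact that a definable family has $O(N^p)$ traces on $N$ points \cite{JL10,ADHMS}. Growth rates cannot give more, because the growth function of a maximum class does not depend on $k$. Sontag's bound \cite{So97}, that shattering all $n$-point sets in general position takes at least $(n-1)/2$ parameters, is also independent of $k$. An example of a nonlinear semialgebraic family which fails badly to be maximum appears in \cite{J11}. For families linearly ordered by inclusion, our problem is close to the classification of definable linear orders by Onshuus and Steinhorn \cite{OS09} and Ramakrishnan \cite{Ra13}, and we use the latter. Our construction is a definable version of the embedding of Dudley classes in maximum classes due to Ben-David and Litman \cite{BL98}.

The next section collects the definitions and the results we quote. The proofs, followed by some examples, occupy the last section.

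\section{Basic definitions}

Throughout, $n$ and $k$ are positive integers. We identify sets with their indicator functions, and call a function $Y\to\{0,1\}$ a \textit{labeling} of $Y$. For a set system $\C$ on $X$ and $Y\subseteq X$, the restrictions to $Y$ of members of $\C$ are its \textit{traces}, and they form the set $\C|_Y$. Put $\binom{N}{\leq n}=\sum_{i=0}^n\binom Ni$. Sauer's lemma says that $|\C|_Y|\leq\binom{|Y|}{\leq n}$ if $Y$ is finite and $\C$ has VC dimension at most $n$. We say that $\C$ is \textit{maximum of VC dimension $n$ on $X_0$} if $|\C|_Y|=\binom{|Y|}{\leq n}$ for every finite $Y\subseteq X_0$.

Given $f_0,\ldots,f_n:X\to\R$, with $f_1,\ldots,f_n$ a basis of a vector space $\F$, the \textit{Dudley class} $Pos(f_0-\F)$ consists of the sets $\{x:f_0(x)>f(x)\}$ for $f\in\F$. We use Floyd's criterion in the determinantal form given in \cite{J14}.

\begin{lemma}[\cite{Fl89}]\label{L:floyd}
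Let $Y$ be finite with $|Y|\geq n$. Suppose that all $n\times n$ minors of $(f_j(y))_{y\in Y,\,1\leq j\leq n}$ and all $(n+1)\times(n+1)$ minors of $(f_j(y))_{y\in Y,\,0\leq j\leq n}$ are nonzero. Then $Pos(f_0-\F)$ is maximum of VC dimension $n$ on $Y$.
\end{lemma}

For disjoint finite sets $R,Y\subseteq X$, the \textit{reduction} $\C^R_Y$ is the set of labelings of $Y$ all of whose extensions to $R\cup Y$ are traces of $\C$. The following facts are standard \cite{We87,GW94}; see also \cite[Sections 2 and 3]{CCMW}.

\begin{lemma}\label{L:standard}
Suppose that $\C$ is maximum of VC dimension $n$ on $R\cup Y$, where $|R|\leq n$.
\begin{enumerate}
\item $\C^R_Y$ is maximum of VC dimension $n-|R|$ on $Y$, and its restriction to $Y'\subseteq Y$ is $\C^R_{Y'}$.
\item If $|R|<n$ and $Y\neq\emptyset$, every member of $\C^R_Y$ differs from some other member at exactly one point.
\item A labeling of $Y$ lies in $\C^R_Y$ if its restriction to each $Y'\subseteq Y$ with $|Y'|\leq n-|R|+1$ lies in $\C^R_{Y'}$.
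\end{enumerate}
\end{lemma}

We also use this case of the sandwich lemma \cite[Section 2]{CCMW}: if $|Y|\geq n$ and $\C^S_{Y\setminus S}\neq\emptyset$ for every $n$-element set $S\subseteq Y$, then $|\C|_Y|\geq\binom{|Y|}{\leq n}$.

Suppose that $\C$ is maximum of VC dimension $n$ on all sets of size $n+1$. Each such set has exactly one labeling which is not a trace, its \textit{forbidden label}. For $|S|=n$ and $y\notin S$, let $\sigma_S(y)$ be the opposite of the value at $y$ of the forbidden label of $S\cup\{y\}$. This is the unique value at $y$ which occurs together with every labeling of $S$. We regard $\sigma_S$ as a subset of $X\setminus S$, and call the $2^n$ sets $\sigma_S\cup T$, for $T\subseteq S$, the \textit{vertices at $S$}. If $\C$ is maximum on $S\cup Y$, then $\C^S_Y=\{\sigma_S|_Y\}$ by Lemma \ref{L:standard}, so the vertices at $S$ restrict to traces on $S\cup Y$.

Now fix an arbitrary o-minimal expansion of the real field \cite{vdD98}. \textit{Definable} means definable in this structure with parameters. A set system is \textit{definable with $p$ parameters} if it has the form $\{C_a:a\in A\}$, where $A$ is definable, $\dim A\leq p$, and $\{(x,a):x\in C_a\}$ is definable. A finite union of such systems is again definable with $p$ parameters.

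\medskip
\noindent\textbf{Example:} The halfplanes $\{(x,y):y>a_1+a_2x\}$ form a Dudley class with two parameters. It is maximum of VC dimension 2 on points in general position, but on three points of a horizontal line it has six traces instead of seven. The closed line segments in the plane are maximum of VC dimension 2 on every finite set, since their traces are the empty set, the singletons, and one further set for each pair of points. They have four parameters. Theorem \ref{T:lower} will show that no definable family does this with three. \qed
\medskip

For the lower bound we work in a sufficiently saturated and homogeneous elementary extension $\U$, with all real numbers named by constants. Intervals, boxes and continuity then refer to $\U$, and parameter sets $B$ are small. We write $\dcl(B)$ for the definable closure, and $\dim(x/B)$ for the rank of a tuple $x$ over $B$ with respect to $\dcl$. A point $x$ of a $B$-definable set $Z$ is \textit{generic} over $B$ if $\dim(x/B)=\dim Z$. We use the following freely \cite{vdD98,Pi88}.
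\begin{itemize}
\item Definable choice holds, so $\dcl(B)$ is an elementary substructure. A finite set invariant under all automorphisms fixing $B$ has its coordinates in $\dcl(B)$.
\item We have $\dim(xy/B)=\dim(x/B)+\dim(y/Bx)$, and $\dim Z=\max_{x\in Z}\dim(x/B)$ for nonempty $B$-definable $Z$. The frontier $\overline Z\setminus Z$ has smaller dimension than $Z$.
\item If $x\in Z$ is generic over $B$, then $B$-definable functions on $Z$ are continuous at $x$, and all points of $Z$ close enough to $x$ realize $\tp(x/B)$.
\item A point has arbitrarily small box neighborhoods whose corners are independent from any given small set.
\end{itemize}

\begin{theorem}[\cite{Ra13}]\label{T:ram}
Every definable linear order in an o-minimal expansion of a real closed field embeds definably in a finite power of the field with the lexicographic order.
\end{theorem}

Applying this in $\dcl(B)$, we see that a $B$-definable linear order has a $B$-definable embedding.

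\section{Results}

A generic $n$-tuple $S$ of points of a $k$-dimensional set has dimension $nk$, and a vertex at $S$ ought to remember $S$. The difficulty is that a maximum class only has to imitate its vertices on finite sets, and finite imitation can save parameters. For instance, the two-parameter family of halfplanes imitates the three-parameter family of open halfplanes with a boundary ray attached.

Our strategy is to find a labeling of at most $2n$ points which, near those points, can be realized only by a generic vertex. Fixing all but one point of $S$ gives a class of VC dimension 1, which has the structure of a forest. In this forest the remaining point is, up to finitely many branches, either a leaf or an interior point of an arc (Lemma \ref{L:local}). We show that the arcs belonging to different points of $S$ fit together into a box. A combinatorial argument (Lemma \ref{L:box}) then shows that any set trapped by the box is a vertex.

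\subsection{}

We begin with the combinatorial lemmas. The first reduces the problem to classes which are maximum on all finite sets.

\begin{lemma}\label{L:complete}
Let $X$ be infinite, and let $\C$ be maximum of VC dimension $n$ on every $2n$-element subset of $X$. Let $\D$ consist of all subsets of $X$ containing no forbidden label of $\C$. Then $\D$ is maximum of VC dimension $n$ on $X$, and it has the same traces as $\C$ on sets of size at most $2n$.
\end{lemma}
\begin{proof}
Clearly $\C\subseteq\D$, and $\D$ has VC dimension at most $n$. The last assertion thus follows from Sauer's lemma. By the sandwich lemma, it remains to show that a vertex at an $n$-element set $S$ restricts to a trace of $\C$ on every $Z$ with $|Z|=n+1$. If $Z$ meets $S$, this holds because $|S\cup Z|\leq2n$. Assume that $Z\cap S=\emptyset$.

Suppose $n\geq2$, and let $R$ be $S$ with one point removed. For any pair $Z'\subseteq Z$ we have $|S\cup Z'|\leq 2n$, so $\sigma_S|_{Z'}\in\C^S_{Z'}\subseteq\C^R_{Z'}$. Since $|R\cup Z|=2n$, Lemma \ref{L:standard}(3) gives $\sigma_S|_Z\in\C^R_Z\subseteq\C|_Z$.

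Suppose $n=1$, and write $S=\{x\}$ and $Z=\{y,z\}$. Two members of $\C$ take the value $\sigma_S(y)$ at $y$ and differ at $x$. They cannot both take the value $1-\sigma_S(z)$ at $z$, by the definition of $\sigma_S$. One of them therefore restricts to $\sigma_S|_Z$.
\end{proof}

For the rest of this subsection, $\D$ is maximum of VC dimension $n$ on $X$. A \textit{forest} is a partial order in which the elements below any given element form a chain. For $x<x'$ in a forest, put
\[
I(x,x')=\{y: y>x\text{ and }y\not\geq x'\}.
\]
This is the path from $x$ to $x'$, without its ends, together with the branches which leave it.

Fix $o\in X$. For $R\subseteq X\setminus\{o\}$ with $|R|=n-1$, put $\rho_R=\sigma_{R\cup\{o\}}$ and $X_R=X\setminus(R\cup\{o\})$. Say that a labeling \textit{flips} $y\in X_R$ if it differs from $\rho_R$ at $y$. For distinct $y,z\in X_R$, exactly one labeling is missing from $\D^R_{\{y,z\}}$, and it is not the restriction of $\rho_R$. Write $y<_Rz$ if the missing labeling flips $z$ but not $y$. If neither $y<_Rz$ nor $z<_Ry$, the missing labeling flips both points. This is the usual tree order on a class of VC dimension 1 (see \cite{BD15}).

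\begin{lemma}\label{L:forest}
The relation $<_R$ makes $X_R$ a forest. With $I_R$ defined from this forest, the following hold for distinct $x,x',y\in X_R$.
\begin{enumerate}
\item $\sigma_{R\cup\{x\}}$ flips $y$ if and only if $y<_Rx$.
\item If the labeling of $\{x\}$ which flips $x$ lies in $\D^{R\cup\{y\}}_{\{x\}}$, then $y>_Rx$.
\item If $x<_Rx'$, and the labeling which flips $x$ but not $x'$ lies in $\D^{R\cup\{y\}}_{\{x,x'\}}$, then $y\in I_R(x,x')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Antisymmetry is immediate. By Lemma \ref{L:standard}(1), a member of $\D^R_Y$ extends to any larger finite subset of $X_R$. If $y<_Rz<_Rw$, it follows that a member of $\D^R_{\{y,w\}}$ which flips $w$ also flips $y$, so $y<_Rw$. If $y,z<_Rw$, extend the labeling which flips $w$ to $\{y,z,w\}$. The extension flips both $y$ and $z$, so they are comparable.

For (1), the value $\sigma_{R\cup\{x\}}(y)$ is opposite to that of the missing labeling of $\{x,y\}$, and that labeling leaves $y$ unflipped exactly when $y<_Rx$. In (2), the points $x$ and $y$ can be flipped together, so they are comparable. Also $x$ can be flipped without $y$, which excludes $y<_Rx$. In (3) the same argument applies, and in addition $y$ can be flipped without $x'$.
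\end{proof}

The next lemma says that a point whose label is not determined by a box can be detected on an edge of the box.

\begin{lemma}\label{L:box}
Let $Y_1,\ldots,Y_n\subseteq X$ be disjoint, finite and nonempty, with union $Y$. Let $y\notin Y$ and $G\in\D^{\{y\}}_Y$. Then there are an index $i$, and a set $R$ consisting of one point from each $Y_j$ with $j\neq i$, such that $G|_{Y_i}\in\D^{R\cup\{y\}}_{Y_i}$.
\end{lemma}
\begin{proof}
We build $R$ one point at a time, starting from $R=\emptyset$. Let $Y'$ be the union of the sets $Y_j$ not yet used, and suppose that $G|_{Y'}\in\D^{R\cup\{y\}}_{Y'}$. If $|R|=n-1$ we are done. Otherwise Lemma \ref{L:standard}(2) gives a member of $\D^{R\cup\{y\}}_{Y'}$ differing from $G|_{Y'}$ at a single point $z$, say with $z\in Y_j$. Then $G|_{Y'\setminus\{z\}}\in\D^{R\cup\{y,z\}}_{Y'\setminus\{z\}}$. Add $z$ to $R$ and restrict to $Y'\setminus Y_j$.
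\end{proof}

\subsection{}

We now work in $\U$. A definable forest may have large dimension, but near a generic point, in the sense of its order, it is at most one-dimensional.

\begin{lemma}\label{L:local}
Let $(Z,<)$ be a $B$-definable forest, and let $x\in Z$ be generic over $B$. Then one of the following holds.
\begin{enumerate}
\item Only finitely many points lie above $x$.
\item There are definable continuous maps $\gamma,\varphi_1,\ldots,\varphi_l:[-1,1]\to Z$, with $l\geq0$, $\gamma(0)=x$ and all $\varphi_\nu(0)\neq x$, such that for $s<s'$ we have $\gamma(s)<\gamma(s')$ and
\[
I(\gamma(s),\gamma(s'))\subseteq\gamma((s,s'))\cup\bigcup_{\nu=1}^l\varphi_\nu([s,s']).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that (1) fails, and let $\delta=\max\{\dim(x/By):y>x\}$. Since $x$ is generic, every $y>x$ satisfies
\[
\dim(y/Bx)=\dim(y/B)+\dim(x/By)-\dim(x/B)\leq\delta.
\]
Thus the set of points above $x$ has dimension at most $\delta$, and in particular $\delta\geq1$.

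Fix $y>x$ attaining $\delta$, and choose a realization $x_0$ of $\tp(x/By)$ independent from $x$ over $By$. The points $x_0$ and $x$ are distinct and lie below $y$, so they are comparable. We may assume $x_0<x$: otherwise apply an automorphism over $By$ which sends $x_0$ to $x$, and use the image of $x$ instead. Put $B_1=Byx_0$. Then $\dim(x/B_1)=\delta$. Since $x_0$ realizes $\tp(x/B)$, we also have
\begin{equation}\label{E:delta}
\dim(w/B_1)\leq\delta\qquad\text{for all }w>x_0.
\end{equation}

The set $Q=\{z:x_0<z<y\}$ is a $B_1$-definable chain containing $x$. Let $g=(g_1,\ldots,g_r)$ be a $B_1$-definable embedding of $Q$ in a lexicographic order, given by Theorem \ref{T:ram}. Let $j$ be the last index for which $g_j(x)$ is not definable from $B_1$ and the preceding coordinates. Put
\[
b=(g_1(x),\ldots,g_{j-1}(x)),\qquad t=g_j(x),\qquad B_2=B_1b.
\]
Then $x=h(t)$ for a $B_2$-definable function $h$, and $\dim(b/B_1)=\delta-1$. Choose a closed interval $J=[t^-,t^+]$ centered at $t$ and consisting of realizations of $\tp(t/B_2)$. On $J$ the map $h$ is continuous, takes values in $Q$, and $g(h(u))$ begins with $(b,u)$. Hence $h$ is strictly increasing.

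Let $u'<u''$ in $J$, and let $w\in I(h(u'),h(u''))$. The set $Q_w=\{z\in Q:z\leq w\}$ is an initial segment of $Q$ which contains $h(u')$ and omits $h(u'')$. So $(g_1,\ldots,g_{j-1})$ is eventually equal to $b$ on $Q_w$, and therefore $b\in\dcl(B_1w)$. By (\ref{E:delta}) it follows that $\dim(w/B_2)\leq1$. Now put
\[
u(w)=\sup\{g_j(z):z\in Q_w\text{ and }g(z)\text{ begins with }b\}.
\]
This lies in $[u',u'']$ and in $\dcl(B_2w)$. It does not lie in $\dcl(B_2)$, as it belongs to $J$. Consequently $w\in\dcl(B_2u(w))$.

By compactness there are finitely many $B_2$-definable functions $\varphi$ such that every $w\in I(h(t^-),h(t^+))$ equals $\varphi(u(w))$ for one of them. Keep only those which are needed for some $w$. All points of $J$ have the same type over $B_2$, so each remaining function is continuous on $J$, maps $J$ into $Z$, and either equals $h$ on $J$ or differs from it everywhere on $J$. Let $\varphi_1,\ldots,\varphi_l$ be those which differ from $h$, and let $\gamma=h$. Rescaling $J$ to $[-1,1]$ gives (2).
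\end{proof}

We also need to recognize an arc from a set which changes along it. Fix a $\emptyset$-definable set $X'$, and take closures and neighborhoods inside $X'$. For definable $W\subseteq X'$ put $E_0(W)=X'$. Let $E_{j+1}(W)$ be the set of points of $E_j(W)$ at which the restriction of the indicator of $W$ to $E_j(W)$ is not locally constant. These sets are closed, and their dimensions decrease until they become empty. Define
\[
\Sigma(W)=\bigcup_j\{w\in E_j(W):E_j(W)\text{ has dimension at most 1 near }w\}.
\]
Then $\Sigma(W)$ has dimension at most 1 and is definable over the same parameters as $W$. The construction is local: if $W$ and $W'$ agree on an open set, so do $E_j(W)$ and $E_j(W')$, and so do $\Sigma(W)$ and $\Sigma(W')$.

\begin{lemma}\label{L:sigma}
If $W,W'\subseteq X'$ are definable and $\dim(W\triangle W')\leq1$, then $W\triangle W'\subseteq\Sigma(W)\cup\Sigma(W')$.
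\end{lemma}
\begin{proof}
Let $K$ be the closure of $W\triangle W'$. By locality, $E_j(W)\setminus K=E_j(W')\setminus K$; call this set $D_j$. Let $w\in W\triangle W'$. If $w\notin\overline{D_0}$, then $X'$ is contained in $K$ near $w$, and $w\in\Sigma(W)$.

Otherwise take the largest $j$ with $w\in\overline{D_j}$. Then $w$ lies in both $E_j(W)$ and $E_j(W')$. The sets $W$ and $W'$ agree on $D_j$ and disagree at $w$, so one of them, say $W$, is not locally constant on $D_j\cup\{w\}$ at $w$. Hence $w\in E_{j+1}(W)$. By the choice of $j$, the set $E_{j+1}(W)$ is contained in $K$ near $w$. Thus $w\in\Sigma(W)$.
\end{proof}

\subsection{}

We can now prove the lower bound.

\begin{theorem}\label{T:lower}
Let $X$ be a definable set of dimension $k$, and let $\C$ be a set system on $X$ which is definable with $p$ parameters. If $\C$ is maximum of VC dimension $n$ on every $2n$-element subset of $X$, then $p\geq nk$.
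\end{theorem}
\begin{proof}
The hypothesis is first order, so we may pass to $\U$. Write $\C=\{C_a:a\in A\}$, and let $\D$ be given by Lemma \ref{L:complete}. Take $o$ to be a real point of $X$. The sets $\sigma_S$ and the orders $<_R$ are determined by the forbidden labels of $\C$, so they are uniformly definable. For a tuple $S=(x_1,\ldots,x_n)$, let $S_i$ be the set of entries other than $x_i$, and let $S[i,y]$ be the result of replacing $x_i$ by $y$.

\medskip
\noindent\textit{Step 1: removing the branches.}
Choose $S\in X^n$ generic. Its entries are distinct and different from $o$. For each $i$, apply Lemma \ref{L:local} to the point $x_i$ of the forest $(X_{S_i},<_{S_i})$, with $B=S_i$. Let $L$ be the set of indices for which (1) holds, and let $P$ be its complement.

Let $\Phi$ be the finite set consisting of $o$, the points above $x_i$ for $i\in L$, and the points $\varphi_\nu(0)$ obtained for $i\in P$. It is disjoint from $S$. Choose disjoint open boxes $O_i\ni x_i$ whose closures miss $\Phi$ and whose corners are independent from $S$. Name the corners by constants. The tuple $S$ is still generic; let $q$ be its type, so that realizations of $q$ have dimension $nk$.

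Put $X'=X\cap\bigcup_iO_i$. From now on the sets $\sigma_S$, the vertices, and the sets $I_R(x,x')$ are intersected with $X'$. By an \textit{$i$-arc at $S$} we mean a definable continuous map $\gamma:[-1,1]\to X'$ such that $\gamma(0)=x_i$, every $S[i,\gamma(s)]$ realizes $q$, and
\begin{equation}\label{E:arc}
\gamma(s)<_{S_i}\gamma(s')\quad\text{and}\quad I_{S_i}(\gamma(s),\gamma(s'))=\gamma((s,s'))\qquad\text{whenever }s<s'.
\end{equation}
For $i\in P$, restrict the maps from Lemma \ref{L:local} to a short interval around $0$ and rescale. The $\varphi_\nu$ then avoid $X'$, and $\gamma$ becomes an $i$-arc. By homogeneity, the following hold for every realization $S$ of $q$:
\begin{itemize}
\item if $i\in L$, no point of $X'$ lies above $x_i$ in the order $<_{S_i}$;
\item if $i\in P$, there is an $i$-arc at $S$.
\end{itemize}
For an $i$-arc $\gamma$ at $S$, put $W_s=\sigma_{S[i,\gamma(s)]}$. Lemma \ref{L:forest}(1) and (\ref{E:arc}) give
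\begin{equation}\label{E:diff}
\gamma((s,s'))\subseteq W_s\triangle W_{s'}\subseteq\gamma([s,s'])\qquad\text{whenever }s<s'.
\end{equation}

\medskip
\noindent\textit{Step 2: half of each arc is visible.}
We claim that for each $i\in P$ and each realization $S$ of $q$ there is an $i$-arc $\gamma$ at $S$ such that $\gamma((0,1])$ or $\gamma([-1,0))$ is contained in $\Sigma(\sigma_S)$. We call this the \textit{visible half}.

Take any $i$-arc $\gamma$. For $s\in(-1,1)$, the definable set $\{u:\gamma(u)\in\Sigma(W_s)\}$ either contains an open interval with endpoint $s$, or misses $\{u:0<|u-s|<\epsilon(s)\}$ for some $\epsilon(s)>0$. If the first case occurs for some $s$, we recenter $\gamma$ at $s$ and shorten it. This proves the claim for $S[i,\gamma(s)]$, and hence for every realization of $q$.

Otherwise choose $\epsilon(s)$ definably. It is bounded below by a positive element on some interval. Choose $s<u<s'$ in that interval with $s'-s$ less than this bound. Then $\gamma(u)$ lies in neither $\Sigma(W_s)$ nor $\Sigma(W_{s'})$, contradicting (\ref{E:diff}) and Lemma \ref{L:sigma}.

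\medskip
\noindent\textit{Step 3: the arcs form a box.}
We find a realization $S$ of $q$ and, for $i\in P$, nondegenerate closed intervals $J_i$ and definable continuous injections $h_i:J_i\to X'$ with the following property. For $t\in\prod_{i\in P}J_i$, let $S(t)$ be obtained from $S$ by replacing $x_i$ with $h_i(t_i)$ for all $i\in P$. Then $S(t)$ realizes $q$, and for each $i\in P$, with $R=S(t)_i$,
\begin{equation}\label{E:box}
h_i(s)<_Rh_i(s')\quad\text{and}\quad I_R(h_i(s),h_i(s'))=h_i((s,s'))\qquad\text{for all }s<s'\text{ in }J_i.
\end{equation}
If $P$ is empty there is nothing to do.

Start with a realization $S^0$ of $q$. Let $B$ be the set of its coordinates, and let $\Gamma$ be the closure of $\Sigma(\sigma_{S^0})$ in $X'$. This set is $B$-definable and has dimension at most 1. We move the entries with $i\in P$ one at a time, maintaining a realization $S$ of $q$ for which $\sigma_S$ and $\sigma_{S^0}$ agree outside $\Gamma$. By locality this condition implies $\Sigma(\sigma_S)\subseteq\Gamma$.

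To move the $i$th entry, take an $i$-arc at the current $S$ as in Step 2. Its visible half lies in $\Gamma$, and so does its midpoint, since $\Gamma$ is closed. Replace $x_i$ by a point of the visible half which is not in $\dcl(BS)$. By (\ref{E:diff}), this changes $\sigma_S$ only within $\Gamma$, so the condition is maintained.

When all moves have been made, the entries $x_i$ with $i\in L$ lie in $\dcl(B)$. Those with $i\in P$ are generic points of $\Gamma$, independent over $B$. By cell decomposition, for each $i\in P$ there is a $B$-definable homeomorphism $h_i$ from an open interval onto a neighborhood of $x_i$ in $\Gamma$. Write $x_i=h_i(t^0_i)$. Then $t^0$ is generic in $\U^P$ over $B$.

Fix $i\in P$. The visible half of an $i$-arc at the final $S$ again lies in $\Gamma$. Near $x_i$ it is therefore a monotone reparameterization of one side of $h_i$. Reverse the parameter of $h_i$ if necessary. Then, for some $\epsilon>0$, condition (\ref{E:box}) holds at $t=t^0$ with $J_i$ replaced by $[t_i,t_i+\epsilon]$ or by $[t_i-\epsilon,t_i]$. This is a $B$-definable property of $(t,\epsilon)$. By definable choice and continuity at the generic point $t^0$, it holds for all $t$ near $t^0$, with the same side and a single $\epsilon$.

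Choose the $J_i$ around the $t_i^0$, shorter than these $\epsilon$, and so small that their product lies in all these neighborhoods and consists of realizations of $\tp(t^0/B)$. Given $t\in\prod_jJ_j$ and $i\in P$, we may move $t_i$ to the appropriate endpoint of $J_i$ without changing $R=S(t)_i$. This proves (\ref{E:box}).

\medskip
\noindent\textit{Step 4: trapping a member of $\C$.}
Put $\alpha_i=1-\rho_{S_i}(x_i)$. This value depends only on $q$. A \textit{bracket} is a choice of $s_i<s_i'$ in $J_i$ for every $i\in P$. It \textit{encloses} $u$ if $s_i\leq u_i\leq s_i'$ for all $i\in P$. A bracket determines sets $Y_i\subseteq O_i$ and a labeling $G$ of $Y=\bigcup_iY_i$, as follows:
\[
\begin{array}{lll}
Y_i=\{x_i\},&G(x_i)=\alpha_i&\text{for }i\in L,\\[2pt]
Y_i=\{h_i(s_i),h_i(s_i')\},&G(h_i(s_i))=\alpha_i,\quad G(h_i(s_i'))=1-\alpha_i&\text{for }i\in P.
\end{array}
\]
These labelings have two properties.

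(a) If the bracket encloses $u$, then $G$ is the restriction of a vertex at $S(u)$. Indeed, by (\ref{E:box}) and Lemma \ref{L:forest}(1), the value of $\sigma_{S(u)}$ at $h_i(s)$ is $\alpha_i$ for $s<u_i$ and $1-\alpha_i$ for $s>u_i$. The points of $S(u)$ may be labeled freely.

(b) If $y\in X'$ lies outside $Y$ and outside all the arcs $h_i([s_i,s_i'])$, then only one extension of $G$ to $y$ is a trace of $\D$. Indeed, otherwise Lemma \ref{L:box} gives $i$ and $R$ with $G|_{Y_i}\in\D^{R\cup\{y\}}_{Y_i}$. Here $R=S(t)_i$ for some $t\in\prod_jJ_j$. If $i\in L$, Lemma \ref{L:forest}(2) gives $y>_Rx_i$, contrary to Step 1. If $i\in P$, Lemma \ref{L:forest}(3) and (\ref{E:box}) give $y\in h_i((s_i,s_i'))$, contrary to the choice of $y$.

Now take the bracket formed by the endpoints of the $J_i$. By (a), its labeling is a trace of $\D$. Since $|Y|\leq2n$, it is the restriction of some $C_a\in\C$. Put $W=C_a\cap X'$, and for $i\in P$ put
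\[
u_i=\sup\{s\in J_i:W(h_i(s))=\alpha_i\}.
\]
There are arbitrarily short brackets enclosing $u$ whose labelings agree with $W$. To see this, if $W(h_i(u_i))=\alpha_i$, take $s_i=u_i$ and $s_i'$ slightly larger. Otherwise take $s_i'=u_i$, and take for $s_i$ a nearby smaller value with label $\alpha_i$. Write $S^*=S(u)$.

Call a subset of $X'$ \textit{consistent} if all its finite restrictions are traces of $\D$. Let $W'$ be consistent, and suppose that it is either $W$ itself or $W\triangle\{z\}$ with $z\notin S^*$. Given $y\in X'\setminus S^*$, choose one of the brackets just described, so short that its arcs miss $y$, and also $z$ in the second case. Its labeling agrees with $W'$, so (a) and (b) force $W'(y)=\sigma_{S^*}(y)$.

Taking $W'=W$, we see that $W$ is a vertex at $S^*$. Hence $W\triangle\{z\}$ is consistent for $z\in S^*$. It cannot be consistent for $z\notin S^*$, since it would then agree with $W$ at $y=z$. Therefore
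\[
S^*=\{z\in X':W\triangle\{z\}\text{ is consistent}\}
\]
as a set. The right side is invariant under automorphisms fixing $a$, so the entries of $S^*$ lie in $\dcl(a)$. As $S^*$ realizes $q$, we conclude that
\[
nk=\dim(S^*/\emptyset)\leq\dim(a/\emptyset)\leq\dim A\leq p.\qedhere
\]
\end{proof}

\subsection{}

We return to the real numbers, and show that the bound is attained by an extension of any definable Dudley class. The proof uses symbolic perturbation, in the manner of Edelsbrunner and M\"ucke \cite{EM90}.

\begin{theorem}\label{T:upper}
Let $\C=Pos(f_0-\F)$ be an $n$-dimensional Dudley class on a definable set $X$, with $f_0,\ldots,f_n$ definable. Let $X_0\subseteq X$ be infinite and definable. Then there is a set system $\C^*\supseteq\C$ on $X$ such that
\begin{enumerate}
\item $\C^*$ is definable with $n\dim X_0$ parameters and has VC dimension $n$;
\item $\C^*$ is maximum of VC dimension $n$ on $X_0$;
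\item $\C^*|_Y=\C|_Y$ for every finite $Y\subseteq X$ on which $\C$ is maximum of VC dimension $n$.
\end{enumerate}
No definable set system with fewer parameters satisfies (2).
\end{theorem}
\begin{proof}
Let $\prec$ be the lexicographic order on $X$. For $Y=\{y_1\prec\cdots\prec y_N\}$ with $N\geq n$, take a real closed field $K\supseteq\R$ containing positive elements
\[
\epsilon_{0,1},\ldots,\epsilon_{0,N},\ \epsilon_{1,1},\ldots,\epsilon_{1,N},\ \ldots,\ \epsilon_{n,1},\ldots,\epsilon_{n,N},
\]
each infinitesimal relative to the field generated by $\R$ and its predecessors. Put $g_j(y_i)=f_j(y_i)-\epsilon_{j,i}$, and let $\D_Y$ consist of the sets
\[
\{y\in Y:g_0(y)>a_1g_1(y)+\cdots+a_ng_n(y)\},\qquad a\in K^n.
\]
The values $g_j(y_i)$ are algebraically independent over $\R$, so no minor of their matrix vanishes. For fixed $N$, Lemma \ref{L:floyd} is a first order statement and so holds in $K$. Thus $\D_Y$ is maximum of VC dimension $n$. For real $a$, the displayed set is the trace of the corresponding member of $\C$, because a tie at $y_i$ is broken negatively by the term $-\epsilon_{0,i}$. Hence $\C|_Y\subseteq\D_Y$.

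The sign of a real polynomial in the $\epsilon_{j,i}$ is the sign of the coefficient of its dominant monomial. Which monomial dominates depends only on the relative order of the infinitesimals. With quantifier elimination for real closed fields, this has two consequences. First, $\D_Y|_{Y'}=\D_{Y'}$ whenever $Y'\subseteq Y$ and $|Y'|\geq n$. Second, for $|Y|=n+1$, the forbidden label of $\D_Y$ is a semialgebraic function of the numbers $f_j(y_i)$. These forbidden labels therefore define sets $\sigma_S$, uniformly definable in $S$, and a vertex at $S$ restricts to a member of $\D_Y$ on every finite $Y\supseteq S$.

Let $\C^*$ consist of $\C$ and the vertices at all $n$-element sets $S\subseteq X_0$. It is the union of an $n$-parameter family and $2^n$ families indexed by subsets of $X_0^n$, so it has $n\dim X_0$ parameters. Its traces on a large enough finite set $Y$ lie in $\D_Y$, so its VC dimension is at most $n$. The sandwich lemma now gives (2), which completes (1), and Sauer's lemma gives (3). The final assertion is Theorem \ref{T:lower} applied on $X_0$.
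\end{proof}

Functions analytic on a neighborhood of $[0,1]^k$ are, on that cube, definable in the o-minimal structure $\R_{\mathrm{an}}$. This gives the answer to our question about \cite{J14}.

\begin{corollary}
Let $f_0,\ldots,f_n$ be analytic near $[0,1]^k$ and linearly independent on $[0,1]^k$, and let $\F$ be spanned by $f_1,\ldots,f_n$. Work in any o-minimal expansion of $\R_{\mathrm{an}}$. The class $Pos(f_0-\F)$ has $n$ parameters and is maximum of VC dimension $n$ on almost every finite sample from $[0,1]^k$. The least number of parameters of a definable extension which is maximum of VC dimension $n$ on every such sample is exactly $nk$.
\end{corollary}
\begin{proof}
The first statement is the theorem of \cite{J14}. For the second, take $X_0=[0,1]^k$ in Theorem \ref{T:upper}.
\end{proof}

The size of the witnessing set in Theorem \ref{T:lower} is also best possible.

\begin{proposition}
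There is a semialgebraic set system on $\R^k$ with $(n-1)k$ parameters which is maximum of VC dimension $n$ on every set of $2n-1$ points.
\end{proposition}
\begin{proof}
Order $\R^k$ lexicographically. Take the sets which are constant on each open interval cut out by some $n-1$ points, and which have no increasing sequence of $n+1$ points labeled $1,0,1,0,\ldots$. They form a semialgebraic family with $(n-1)k$ parameters.

For a labeling of $y_1\prec\cdots\prec y_N$, call $i$ a \textit{change} if the label of $y_i$ differs from that of $y_{i-1}$, where $y_0$ is given the label $0$. Every trace has at most $n$ changes, and there are $\binom{N}{\leq n}$ such labelings. We show that all of them occur when $N\leq2n-1$.

Extend such a labeling to $\R^k$ by switching value at $y_i$ for each change $i$. If there are fewer than $n$ changes, this gives a member of the family. If there are $n$, then either $1$ is a change or two changes $i,i+1$ are consecutive, because $\{2,\ldots,2n-1\}$ has no $n$ pairwise nonconsecutive elements. In the first case move the first switch to $-\infty$. In the second, move the switch at $y_{i+1}$ to the position immediately after $y_i$. In either case $n-1$ points suffice.
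\end{proof}

For example, disks in the plane are maximum of VC dimension 3 in general position and have three parameters. Any definable family with at most five parameters fails to be maximum of VC dimension 3 on some set of six points in the plane. For the polynomials of degree at most $d$ in $k$ variables with constant term $1$, the number of parameters must rise from $\binom{k+d}{k}-1$ to $k\big(\binom{k+d}{k}-1\big)$.

Finally, consider the polynomial
\[
f(x;a_1,\ldots,a_n)=\prod_{i=1}^n\|x-a_i\|^2,\qquad x,a_1,\ldots,a_n\in\R^k.
\]
Its sets of positivity are maximum of VC dimension $n$ on every finite set, and it has exactly $nk$ parameters. Substituting a continuous surjection $\R\to\R^{nk}$ gives the same class with one parameter. Thus definability in Theorem \ref{T:lower} cannot be replaced by continuity. We do not know whether it can be replaced by analyticity on a noncompact parameter space.

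\end{document}
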